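# With a Server Faster Than One Peer, a Fountain Code Serves Exponentially Many Greedy Peers in Near-Optimal Time for Any Arrival Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** A greedy peer accepts a useful chunk at every opportunity and leaves as soon as it can decode the file. Swarms of such peers are exposed to the missing chunk syndrome. Westphal proposed a fountain code mechanism for them which, for a file of $k$ chunks, sustains on the order of $k^2$ arrivals per download time.

We prove a worst-case delay guarantee for a finite audience that may be exponentially large. The server emits coded chunks at any fixed rate greater than the contact rate of one peer. Peers contact each other at random and take the newest chunk they lack. For every $\epsilon>0$ there is $c>0$ such that, for large $k$ and any schedule of at most $e^{ck}$ arrivals fixed in advance, all peers finish within $(1+\epsilon)k$ of their arrival with probability at least $1-e^{-ck}$. The leading constant of the delay and the exponential order of the audience are optimal, and the statement fails for a server slower than a peer.

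## I. Introduction

Peer-to-peer distribution is meant for content whose audience is large and hard to predict. A release may draw a flash crowd, then a few stragglers, then a second crowd just as the first one leaves. The publisher would like each of these users to download at full speed, from a server of fixed capacity, without relying on anyone's goodwill.

The obstacle is the *missing chunk syndrome* [2], [3]. When peers leave upon completion, the swarm can fill up with peers that hold the same $k-1$ chunks. A member of this one-club that obtains another chunk leaves without passing it on, so the swarm becomes limited by the server. The usual remedies ask peers to linger [4] or to forgo useful transfers [5]–[8].

Westphal [1] asked how much can be achieved with peers that remain greedy, if the server uses a fountain code. His mechanism sustains fewer than $k$ arrivals per chunk transfer time, or about $k^2$ per file download time. He therefore suggests choosing $k$ near the square root of the audience. The time that peers spend in the system is left there as an open question.

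We answer the dimensioning and delay questions together, for a mechanism in which greedy peers take the *newest* useful coded chunk. If the server is faster than a single peer by any fixed factor, then a number of chunks *logarithmic* in the audience suffices. With high probability, every peer then finishes in nearly the time it would need if all of its contacts were useful. The arrival times are arbitrary, provided that they do not react to the swarm's random choices.

The guarantee covers a finite, exponentially large audience. It is not a claim of stability over an infinite horizon. To our knowledge, it is the first near-optimal delay bound for arbitrary arrival times in a random-contact swarm whose peers leave upon completion.

Section II reviews earlier work. Section III gives the model and the theorem, and Section IV proves it. Section V discusses its sharpness and scope, and Section VI concludes.

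## II. Related Work

Hajek and Zhu [3] show that a swarm of greedy peers with Poisson arrivals is transient when the arrival rate exceeds the server's rate. This holds for every rule that selects useful chunks, and also under network coding. Zhu and Hajek [4] restore stability by having completed peers stay long enough to upload one more chunk.

The protocols of [5]–[8] let peers leave at once, but suppress some useful transfers. For Poisson arrivals, [7] and [8] bound the stationary mean sojourn time independently of the arrival rate. The bound proved in [8] is a polynomial of degree six in the number of chunks.

Westphal [1] combines a fountain code with server priority for newcomers, in slotted time and with random chunk selection. De Souza e Silva et al. [9] obtain a similar factor $k$ in throughput for a server that gives the rarest chunk to the most deprived peer.

Massoulié and Vojnović [10] obtain asymptotically optimal sojourn times in a fluid model where each peer arrives holding a random chunk. Supplying these chunks takes server capacity proportional to the arrival rate.

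The closest mechanism to ours is due to Sanghavi, Hajek and Massoulié [11]. They propose a rateless code at the source, with users pushing their highest-numbered chunk, and show that each chunk reaches about a fraction $1-1/e$ of the users. Their users arrive together and stay until everyone has finished.

Bonald et al. [12] prove that pushing the latest useful chunk to a random peer achieves optimal rate and near-optimal delay in live streaming. Haeupler [13] analyzes network coding gossip on a fixed set of nodes, allowing the links to change adversarially.

The ingredients of our mechanism thus come from [1], [11] and [12]. Our contribution is the analysis when arrivals are arbitrary and departures are caused by the dissemination itself.

## III. Model

We use the continuous-time contact model of [3] and, as in [1], an ideal fountain code [14]: any $k$ distinct chunks decode the file.

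There are $N$ peers. They arrive empty, at arbitrary deterministic times, and several may arrive together. Let $n(t)$ be the number of peers present, and $S_v(t)$ the set of chunks held by peer $v$.

The server has a Poisson clock of rate $U$. At each ring, if $n\ge1$, it releases a new chunk and gives it to a uniformly chosen present peer. Chunks are numbered in order of release.

Each peer has a Poisson clock of rate 1. When the clock of a present peer $v$ rings, $v$ picks a target $u$ uniformly among the present peers, itself included. If $S_u\setminus S_v$ is nonempty, $v$ downloads its newest element. Transfers are instantaneous, and all clocks and random choices are independent. A peer leaves as soon as it holds $k$ chunks.

**Theorem III.1.** *For every $U>1$ and $\epsilon\in(0,1)$ there are $c>0$ and $k_0$ with the following property. If $k\ge k_0$ and $N\le e^{ck}$, then for any arrival times,*
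$$\Pr\big[\text{every peer leaves within }(1+\epsilon)k\text{ of its arrival}\big]\ge 1-e^{-ck}.$$

Two informal remarks explain the plan of the proof. We call the newest chunk of a peer its *top*.

**A fast server keeps the peers different.** In a large swarm, chunks appear faster than any peer can download them, so each peer skips a fraction of them. We show that nearly every chunk is, for a while, the top of a fixed fraction of the swarm. Almost everyone therefore picks up some chunk that a given peer has skipped, and becomes useful to that peer.

**Departures are the difficulty.** A chunk needs time about $\log n$ to become common, and this may be proportional to $k$. A small bias in which peers leave, compounded over that time, could wipe the chunk out. Departures do depend on who holds what. However, they depend on the identities of recent chunks only through *one bit for each contact between two holders of recent chunks*. Such contacts are scarce while these chunks are rare, and we can afford a union bound over all their outcomes.

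## IV. Proof of Theorem III.1

### A. Conventions

Let $R=\lceil4/(U-1)\rceil$. We fix constants in the order
$$\alpha,\ \Delta,\ \rho,\ \delta,\ s_0,\ n_0,\ \theta,\ \eta,\ m,\ \ell,\ n_1,\ \ell',\ \gamma,\ c.$$
Each depends only on $U$, $\epsilon$ and those before it. The lowercase Greek letters and $c$ are small. The others are large integers, with $s_0$ even and $\ell$ a multiple of $\Delta$. Put
$$q=e^{-(1-\alpha)\Delta},\qquad w=\rho\delta/6,\qquad y_0=e^{1.1s_0}.$$
We require in particular that $U/n_0\le\delta\le\alpha/4$ and $6y_0<q\delta n_0$. Further requirements appear in the proofs. The letter $C$ denotes absolute constants, and $k$ is large.

Let $W$ be the largest multiple of $\ell\ell'$ not exceeding $\gamma k$. A *window* is an interval $[iW,(i+1)W]$. Since $c$ is chosen last, $\log(2N)/W$ is as small as we wish.

Shortening to $2k$ every longer gap between arrivals does not change the probability in the theorem, because on the event in question the system empties during such a gap. We may thus assume that all arrivals lie in $[0,2kN]$, and consider only windows up to time $2k(N+1)$.

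An event holds *with high probability* (w.h.p.) if it fails with probability at most $(kN)^\nu e^{-\kappa k}$, where $\nu,\kappa>0$ do not depend on $c$ or on the arrival times. This property survives union bounds over peers and windows. It suffices to prove that the event in the theorem holds w.h.p.

We use the following standard fact. If $\Phi$ is an increasing jump process starting at 0, with jumps at most 1 and continuous compensator $\Lambda$, then
$$\exp\big(\beta\Phi-(e^\beta-1)\Lambda\big)\ \text{ is a supermartingale for every real }\beta.\tag{1}$$
In particular, $\Pr[\Lambda\ge2\Phi+2x]\le e^{-x}$. Also, over a window, a counting process of intensity at most $1+U$ is w.h.p. within $\alpha W/2$ of its compensator.

The first lemma is Hoeffding's device for partly dependent variables [15].

**Lemma IV.1.** *Let $(\mathcal F_i)$ be a filtration, and let events $E_1,\dots,E_M$ satisfy $E_i\in\mathcal F_{i+d}$ and $\Pr[E_i\mid\mathcal F_i]\le p$. For $\beta>0$, the probability that at least $x$ of them occur is at most*
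$$\exp\big(-[\beta x-Mp(e^\beta-1)]/d\big).$$
*In particular, at least $3pM$ occur with probability at most $e^{-pM/d}$.*

**Proof:** Let $\Sigma_r$ count the events that occur among the $M_r$ indices congruent to $r$ modulo $d$. Successive conditioning gives $\mathbb E e^{\beta\Sigma_r}\le\exp(M_rp(e^\beta-1))$. By Hölder's inequality, $\mathbb E\exp(\beta\sum_r\Sigma_r/d)\le\exp(Mp(e^\beta-1)/d)$. Apply Markov's inequality. ∎

**Lemma IV.2.** *W.h.p., each peer receives at most $2(1+U)W$ chunks per window, and on every interval of length at most $T_0=k/(4+4U)$:*

1. *the total variation of $\log\max(n,1)$ is at most $2\log(2N)$;*
2. *at most $2n_1$ arrivals or departures move $n$ from or to a value below $n_1$.*

**Proof:** The first claim follows from (1), applied to the clocks. For small $\gamma$ it implies that no peer both arrives and leaves in the interval. Treat simultaneous arrivals one at a time. Then $n\ge i$ just after the $i$-th arrival of the interval, and $n\ge i$ just before its $i$-th departure counted from the end. This gives item 2. The corresponding change of $\log\max(n,1)$ is at most $\log\frac{i}{i-1}$ for $i\ge2$, and at most $\log2$ for $i=1$. Summing gives item 1. ∎

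We measure how close the swarm is to completion by
$$z_v=2^{|S_v|-k}\le\tfrac12,\qquad h=\frac1n\sum_{v\text{ present}}z_v,$$
with $h=0$ when $n=0$. We will show that chunks spread well when $h$ is small on average, and that this in turn keeps $h$ small.

### B. Departures cannot single out a rare chunk

*Cell* $b$ is the interval $[b\Delta,(b+1)\Delta]$, and *batch* $b$ is the set of chunks released in it. Fix $b$ and put $\sigma=b\Delta$.

A *holder* is a present peer that has a chunk released after $\sigma$, whether in batch $b$ or a later one. Let $Y_b$ be the number of holders, and $X_j$ the number of peers with top $j$. When $b$ is fixed we drop it from the notation and measure time by the *age* $a=t-\sigma$.

A contact whose target is a holder is a *recruitment* if it is made by a non-holder, and a *collision* if it is made by a holder. Let $B(a)$, $Z(a)$ and $V(a)$ count recruitments, collisions and server rings from age 0 to age $a$. The intensity of $B$ is at most $Y$, that of $Z$ is $Y^2/n$, and $Y\le B+V$.

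Let $F(a)$ be the set of indices $p\le B(a)$ such that the $p$-th recruited peer is present at age $a$. Fix $i$, and let $j$ be the $i$-th chunk released after $\sigma$. Let $\xi_p$ indicate that the target of the $p$-th recruitment has top $j$, and let $\pi_p$ be the value of $X_j/Y$ just before that recruitment.

A recruited peer takes its target's top, and its top changes afterwards only through a collision or a server ring. Hence
$$X_j(a)\ge\sum_{p\in F(a)}\xi_p-Z(a)-V(a).\tag{2}$$

The next lemma is the key step. Its union bound over short transcripts follows the principle of description-length bounds in adaptive data analysis [16].

**Lemma IV.3.** *Let $B_0,x>0$. Given the past at time $\sigma$, with probability at least $1-2(2B_0+1)e^{-2x}$, every age $a$ with $B(a)\le B_0$ satisfies*
$$\sum_{p\in F(a)}(\pi_p-\xi_p)\le\sqrt{B(a)\,(Z(a)+x)}.\tag{3}$$

**Proof:** We build the process after $\sigma$ from two independent sources. The first, $\omega$, consists of all the clocks, with a uniform mark at each ring that selects a present peer by its order of arrival. The second is a sequence of uniform variables $\omega'_p$. When $\omega$ produces the $p$-th recruitment, we redraw its target uniformly among the holders, using $\omega'_p$. This leaves the law of the process unchanged.

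Condition on $\omega$. The state just before the $p$-th recruitment is a function of $\omega'_1,\dots,\omega'_{p-1}$. So the variables $\pi_p-\xi_p$, set to zero for recruitments that never happen, are martingale differences. Each lies in a predictable interval of length 1. For a *fixed* finite set $F$ and $z\ge0$, the Azuma–Hoeffding inequality [15] gives
$$\Pr\Big[\sum_{p\in F}(\pi_p-\xi_p)>\sqrt{|F|(z+x)}\ \Big|\ \omega\Big]\le e^{-2z-2x}.\tag{4}$$

Now consider the *coarse state*. It records, for each present peer, its chunks released before $\sigma$ and only the *number* of its later chunks. It determines who is a holder and who leaves. It evolves as follows.

- An arrival adds an empty peer.
- A server ring or a recruitment adds one to the receiver's number.
- A contact whose target is a non-holder involves only chunks released before $\sigma$.
- At a collision, one bit says whether the target has a later chunk that the contacting peer lacks. If so, that peer's number increases by one. If not, the transfer involves only chunks released before $\sigma$.

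Thus $\omega$ and one bit per collision determine the coarse evolution.

For a bit string $\chi$, run this evolution with the bits of $\chi$ until a further bit is needed. Let $F_{\chi,r}$ be the index set of present recruits after its $r$-th change, or the empty set if there is no such change. Given $\omega$, this is a fixed set. The true set $F(a)$ equals $F_{\chi,r}$ for some $\chi$ of length $Z(a)$ and some $0\le r\le2B(a)$.

Apply (4) to all these sets, with $z$ the length of $\chi$. The total failure probability is at most
$$(2B_0+1)\sum_{z\ge0}2^ze^{-2z-2x}\le2(2B_0+1)e^{-2x}.\qquad∎$$

To follow the growth of $Y$ we use the weighted count
$$G=\sum_{v\text{ holder}}(1-z_v),\qquad Y/2\le G\le Y.$$
Recruiting $v$ adds $1-2z_v$ to $G$, and a download by a holder $v$ subtracts $z_v$, where $z_v$ is taken before the transfer. Both formulas remain correct if $v$ leaves. The drift $D$ of $G$ due to contacts therefore satisfies
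$$D\ge Y\Big(1-\frac Yn-2h\Big)-(Y-G)\ge G\Big(1-\frac{2Y}n-4h\Big).\tag{5}$$

**Definition IV.1.** The batch is *typical at scale $s$* if, for all $a\le s$:

- $B(a)+V(a)\le e^{1.1s}$ and $V(a)\le e^{0.6s}$;
- $B(a)$ and $Z(a)$ are within $e^{0.6s}$ of their compensators, and $|G(a)-\int_0^aD|\le2e^{0.6s}$;
- (3) holds with $x=e^{0.6s}$ for each of the first $\lfloor2U\Delta\rfloor$ chunks released after $\sigma$.

It is *typical* if this holds for every integer $s\ge s_0/2$.

**Lemma IV.4.** *W.h.p., at most a fraction $\alpha$ of the batches of each window are not typical.*

**Proof:** Condition on the past at $\sigma$. The process $B+V$ is dominated by a rate-1 Yule process with immigration at rate $U$. Its value at age $s$ is negative binomial, and exceeds $xe^s$ with probability at most $2^Ue^{-x/4}$. The variable $V(s)$ is Poisson with mean $Us$.

Stop when $B+V$ exceeds $e^{1.1s}$. The martingale parts of $B$, of $Z$, and of the changes of $G$ due to contacts then have jumps at most 1 and predictable quadratic variation at most $Q=2se^{1.1s}$. By the Bernstein–Freedman inequality [17], such a martingale reaches $\pm x$ with probability at most $2\exp(-x^2/(2Q+2x))$. Take $x=e^{0.6s}$, and note that a server ring changes $G$ by at most 1.

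Together with Lemma IV.3, these bounds show that scale $s$ fails with conditional probability at most $e^{-s^4}$ for all $s\ge s_0/2$, once $s_0$ is large. This failure is determined within $s$ cells.

A window has $M=W/\Delta$ batches. By Lemma IV.1 with $d=s$ and $\beta=s^4$, at least $2M/s^2$ of them fail at scale $s$ with probability at most $e^{-sM}$. Sum over $s\ge s_0/2$, with $s_0$ so large that $\sum_{s\ge s_0/2}2/s^2\le\alpha$. ∎

### C. From release to a fixed fraction of the swarm

**Definition IV.2.** The batch is *launched* if:

- it has between $(1-\alpha)U\Delta$ and $2U\Delta$ chunks;
- by age $s_0$ there has been no collision and no recruited peer has left, and $Y(s_0)\ge e^{0.98s_0}$;
- the shares $P_j=\inf_{s_0/2\le a\le s_0}X_j(a)/Y(a)$ of its chunks satisfy $P_j\ge2\rho$ and $\sum_j(P_j-\rho)\ge1-q$.

**Lemma IV.5.** *Given the past at $\sigma$, the following event has probability at most $\alpha$: $n\ge n_0$ at all ages up to $s_0$, $\int_0^{s_0}h\le\theta(1+s_0)$, and the batch is not launched.*

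**Proof:** First consider a rate-1 Yule process with immigration at rate $U$. Let $X_j$ be the size of the family of the $j$-th immigrant, and $Y$ the total size. Almost surely each $e^{-a}X_j$ has a positive limit, and the nonnegative martingale $e^{-a}(Y+U)$ has a finite positive limit $L$. So each $X_j/Y$ has a positive limit $p_j$.

The families founded after age $\Delta$ contribute at most $Ue^{-\Delta}$ to $\mathbb EL$, by Fatou's lemma, and the law of $L$ does not depend on $\Delta$. We can therefore make the following choices in turn, so that each line fails with probability at most $\alpha/4$. Here $j$ ranges over the immigrants before age $\Delta$.

- Choose $\Delta$ so that their number is in the required range and $\sum_jp_j\ge1-q/2$.
- Choose $\rho\le q/(8U\Delta)$ so that all $p_j\ge3\rho$.
- Choose $s_0\ge2\Delta$ so that all $P_j\ge p_j-\rho$ and $e^{0.98s_0}\le Y(s_0)\le y_0$.

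Together these imply the numerical conditions of Definition IV.2.

In the swarm, contacts whose target has top $j$ occur at rate exactly $X_j$, and the contacting peer is uniform. Call a contact with a holder, or a server delivery, a *birth*. The counts $X_j$ follow the Yule process until the first *accident*, which is either a birth whose receiver is already a holder, or the departure of a peer that has received a birth. Stop the coupling also if $n<n_0$, $\int h>\theta(1+s_0)$ or $Y>y_0$.

Before stopping, births occur at rate at most $y_0+U$. The receiver is already a holder with probability at most $y_0/n_0$. A receiver $v$ that lacked $d$ chunks can cause the first accident by leaving only if its clock rings at least $d-1$ more times within time $s_0$. By Markov's inequality, this has probability at most $2^{1-d}e^{s_0}=2z_ve^{s_0}$. An accident before stopping and by age $s_0$ thus has probability at most
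$$(y_0+U)\big(s_0y_0/n_0+2e^{s_0}\theta(1+s_0)\big).$$
This is at most $\alpha/4$ by the choice of $n_0$ and $\theta$. ∎

A window $I$ is *regular* if $n\ge n_0$ throughout $I$ and $\int_Ih\le\eta W$. In a regular window, let $\mu$ be the restriction to $I$ of the measure $5h\,dt+|d\log n|$. A time $t\in I$ is *calm* if
$$\mu([t-x,t+x])\le\theta(1+x)\quad\text{for all }x\ge0.$$
A cell is calm if all its points are.

The *landing time* of batch $b$ is
$$\tau_b=\inf\{t>b\Delta:\ Y_b(t)\ge\delta n(t)\}.$$
Since $Y_{b+1}\le Y_b$, landing times are nondecreasing in $b$.

A batch of a regular window $I$ is *sound* if it is typical and launched, its cell is calm, and $\sigma+s_0+2\log N\in I$. The next lemma is deterministic.

**Lemma IV.6.** *A sound batch $b$ has $\sigma+s_0<\tau_b\in I$, and $Y_b\le2\delta n$ on $[\sigma,\tau_b]$. Moreover:*

1. *Let $\hat Y_b(t)$ be $Y_b(t)$ for $t\ge\sigma+s_0$, and $y_0$ for earlier $t$. For $t\le\tau_b$,*
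$$\delta n(\tau_b)\le2\hat Y_b(t)\,e^{\tau_b-t}.\tag{6}$$
2. *If $t^*\in[\sigma+s_0,\tau_b]$ is calm, then throughout $[\sigma+s_0,t^*]$,*
$$X_j\ge\rho Y_b\ \text{ for each chunk }j\text{ of the batch},\qquad Y_{b+1}\le qY_b.\tag{7}$$

**Proof:** We work with ages, and write $\tau=\tau_b-\sigma$ and $y=Y/n$. Up to age $s_0$ we have $Y\le y_0<\delta n_0$, so $\tau>s_0$. At an age $a\ge s_0$ we use typicality at scale $\lceil a\rceil$.

*Growth.* Let $\tilde G(a)=\int_0^aD$, so that $\tilde G(s_0)\ge e^{0.98s_0}/3$. While $\tilde G\ge2e^{0.95a}$, the ratio $G/\tilde G$ lies in $[0.999,1.001]$. Before landing, (5) then gives
$$(\log\tilde G)'\ge0.98-5h.$$
Since $\sigma$ is calm, it follows that $\tilde G(a)\ge\frac13e^{0.98a-\theta(1+a)}>2e^{0.95a}$. By continuity these bounds persist until the batch lands or the window ends. They give $Y(a)\ge e^{0.95a}$. As $Y\le N$, the batch lands inside $I$.

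For $s_0\le u\le a\le\tau$, integrating the differential inequality gives
$$Y(u)\le3Y(a)\exp\Big(-0.98(a-u)+5\int_u^ah\Big).\tag{8}$$
The same holds for $y$, with $\mu([u,a])$ in place of $5\int_u^ah$. A single transition raises $Y$ by at most one and lowers $n$ by at most one, so $y\le2\delta$ up to and including age $\tau$.

In the other direction, $Y(a)\le Y(u)+\int_u^aY+Ce^{0.6a}$. Grönwall's inequality yields
$$Y(a)\le\big(Y(u)+Ce^{0.6u}\big)e^{a-u}\le2Y(u)e^{a-u}.$$
Taking $a=\tau$, and $u=s_0$ when $t<\sigma+s_0$, proves (6).

*The error in (2) and (3).* Let $a^*=t^*-\sigma$. Take $s_0\le u\le a\le a^*$, and put $x=a^*-a$. Since $t^*$ is calm, $\mu([u,a^*])\le\theta(1+x+a-u)$. So (8) and its version for $y$ give
$$Y(u)\le CY(a)e^{\theta x-0.9(a-u)},\qquad y(u)\le C\delta e^{-0.9x}.$$
The batch is launched, so $B(s_0)\le Y(s_0)$ and $Z(s_0)=0$. Integrating the intensities from $s_0$ to $a$, we get
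$$B(a)\le CY(a)e^{\theta x},\qquad Z(a)\le C\delta Y(a)e^{-0.8x}+Ce^{0.6a}.$$
We also have $B(a)\le Ce^{1.1a}$. The right side of (3) is therefore at most $C\sqrt\delta\,Y(a)e^{-0.3x}+Ce^{0.85a}$. Using $Y(a)\ge e^{0.95a}$ and (2), we obtain
$$X_j(a)\ge\sum_{p\in F(a)}\pi_p-C\zeta(a)Y(a),\qquad \zeta(a)=\sqrt\delta\,e^{-0.3(a^*-a)}+e^{-0.1a}.\tag{9}$$

*The shares persist.* Let $r(a)$ be the infimum of $X_j/Y$ over $[s_0/2,a]$, so $r(s_0)=P_j$. Put $a_l=\min(s_0+l/10,a^*)$, and take $a\in[a_l,a_{l+1}]$. The holders at age $a$ fall into three groups.

- Those made holders by the server, or recruited by age $s_0/2$, number at most $V(a)+e^{0.55s_0}\le Ce^{0.6a}$.
- Those recruited in $(s_0/2,a_l]$ have $\pi_p\ge r(a_l)$.
- Those recruited in $(a_l,a]$ have $\pi_p\ge r(a_{l+1})$. By (8) and $h\le1/2$, they number at most $0.4Y(a)+Ce^{0.6a}\le Y(a)/2$.

Since $r$ is nonincreasing, (9) gives
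$$\frac{X_j(a)}{Y(a)}\ge\frac{r(a_l)+r(a_{l+1})}2-C\zeta(a_l).$$
Taking the infimum over $a$ shows that $r(a_{l+1})\ge r(a_l)-2C\zeta(a_l)$. Both terms of $\zeta$ sum geometrically, however large $a^*$ is. Hence
$$r(a^*)\ge P_j-C\big(\sqrt\delta+e^{-0.1s_0}\big)\ge P_j-\rho,$$
by the choice of $\delta$ and $s_0$. Now (7) follows from Definition IV.2, because $Y_{b+1}=Y_b-\sum_jX_j$. ∎

Call a batch *good* if it is sound and its landing time is calm.

**Lemma IV.7.** *W.h.p., in every regular window $I$:*

1. *each chunk $j$ of a good batch $b$ satisfies $X_j/n\ge w$ on $[\tau_b-1,\tau_b]\subset I$;*
2. *the landing times of good batches are at least $(1-2\alpha)\Delta$ apart;*
3. *at least $(1-6\alpha)W/\Delta$ batches are good.*

**Proof:** For item 1, let $t\in[\tau_b-1,\tau_b]$. By (6), $\hat Y_b(t)\ge\delta n(\tau_b)/(2e)>y_0$, so $t\ge\sigma+s_0$. Calmness gives $n(t)\le e^{2\theta}n(\tau_b)$, so $Y_b(t)\ge\delta n(t)/6$. Apply (7).

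For item 2, let $b<b'$ be good, and put $x=\tau_{b'}-\tau_b\ge0$. By (7) and the choice of $n_0$, we have $\hat Y_{b'}(\tau_b)\le2q\delta n(\tau_b)$. Then (6) for $b'$ and the calmness of $\tau_b$ give $1\le4qe^{x+\theta(1+x)}$. This implies item 2 when $\Delta\ge4/\alpha$ and $\theta\le\alpha/2$.

For item 3, let $M=W/\Delta$. At most $\alpha M$ batches are not typical, by Lemma IV.4. At most $\alpha M$ start within $s_0+2\log N$ of the end of $I$. Among the others, at most $3\alpha M$ have a calm cell and are not launched, by Lemmas IV.5 and IV.1. It remains to count the batches that start or land in a cell that is not calm.

Each such cell contains the center of an interval, of some radius $x$, whose $\mu$-measure exceeds $\theta(1+x)$. By the Vitali covering lemma, a disjoint subfamily of these intervals covers them all when its radii are tripled. A tripled interval meets at most $6(1+x)$ cells. Lemma IV.2 gives $\mu(I)\le5\eta W+2\log(2N)\le6\eta W$. So at most $36\eta W/\theta$ cells are not calm.

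Consider a maximal run $[t,t+x]$ of such cells in which some sound batch lands. The cell of that batch is calm and comes earlier, so the run is preceded by a calm cell and $t$ is calm. Among the sound batches landing in the run, at most $s_0$ have age below $s_0$ at time $t$. By (6), the others satisfy
$$\tfrac12\delta e^{-x-\theta(1+x)}\le Y_b(t)/n(t)\le2\delta.$$
By (7), the ratio of $Y_b(t)$ from one of them to the next is at most $q\le1/e$. So there are at most $2x+3$ of them.

Each cell that is not calm thus costs at most $s_0+2\Delta+4$ batches, including its own. The total is at most $\alpha M$ by the choice of $\eta$. ∎

### D. No large one-club builds up

Call a chunk $j$ *visible* in an interval $J$ if $\int_JX_j/n\,dt\ge w$.

**Lemma IV.8.** *Fix an interval $J$, and condition on the past at its start, when $n$ peers are present. Consider the event that there are $x$ chunks visible in $J$, and $g$ peers present throughout $J$, such that none of these peers holds any of these chunks at the end of $J$. Its probability is at most*
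$$2^{2|J|/w}\binom ng e^{-gxw/2}.$$

**Proof:** Mark a chunk when its integral of $X_j/n$ from the start of $J$ reaches $w/2$. Since $\sum_jX_j\le n$, at most $2|J|/w$ chunks are marked in $J$. Rank them in order of marking, breaking ties by serial number.

Fix $x$ ranks and $g$ peers. Count the contacts made by these peers in which the target's top is already marked with one of these ranks. After such a contact, the contacting peer holds that chunk. So if this choice of ranks and peers realizes the event, the count is zero while its compensator is at least $gxw/2$. By (1) with $\beta\to-\infty$, this has probability at most $e^{-gxw/2}$. Sum over the choices. ∎

**Lemma IV.9.** *W.h.p., $\int_Ih\le\eta W$ for every window $I$.*

**Proof:** Let $J$ be the union of the $R$ windows before $I$. Call a peer *old* if it is present throughout $J$, and let $O(t)$ count the old peers still present. We first record two estimates that need no induction hypothesis.

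Choose $m\ge n_0$ with $mw/2\ge2R/w+1$. By Lemma IV.8, except with probability $N^me^{-W}$, any $W$ chunks visible in $J$ are missed entirely by fewer than $m$ old peers.

Next, let $\Phi$ be the sum of $z_v/O$ over all downloads in $I$ by old peers $v$, with values taken just before the download. Each such download lowers $H=\sum_{v\text{ old, present}}(1-z_v)$ by $z_v$. We have $H\le O\le N$, and $H\ge1/2$ unless $H=0$. Each term is thus at most the decrease of $\log H$, except for one that brings $H$ to zero. So $\Phi\le1+\log(2N)$. By (1), w.h.p. its compensator satisfies
$$\Lambda\le2+2\log(2N)+\frac{\eta W}{2(m+1)}.\tag{10}$$

We now argue by induction on the window, on the event that all the preceding estimates hold. We claim that during $I$, for each old peer $v$, all but at most $m$ of the present old peers hold a chunk that $v$ lacks.

If $n<n_0$ at some time in $J$, there are fewer than $m$ old peers and the claim is trivial. This covers the first windows, since the system is empty before time 0.

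Otherwise the windows of $J$ are regular, by induction. By Lemma IV.7, at least $(1-7\alpha)URW$ chunks are released in $J$ and visible in $J$. By the end of $I$, peer $v$ obtains at most $(1+\alpha)(R+1)W$ of them through its own clock. It obtains at most $\alpha RW$ from the server, which serves it at rate $U/n\le\alpha/4$ during $J$. Both counts follow from (1). Since $UR-(R+1)\ge3$ and $\alpha$ is small, $v$ lacks at least $W$ of these chunks. The claim follows from the first estimate.

Each old peer therefore downloads at rate at least
$$\frac{(O-m)^++U}{n}\ge\frac{O}{(m+1)n}.$$
Hence the old peers contribute at most $(m+1)\Lambda$ to $\int_Ih$. Any other peer present in $I$ arrived after the start of $J$, so it holds at most $2(1+U)(R+1)W\le k/2$ chunks. By (10),
$$\int_Ih\le2(m+1)\big(1+\log(2N)\big)+\frac{\eta W}2+2^{-k/2}W\le\eta W,$$
for small $c$ and large $k$. ∎

### E. Every peer downloads at nearly full rate

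**Lemma IV.10.** *W.h.p., if $n\ge n_1$ throughout a window, each peer $v$ present throughout that window downloads at least $(1-\epsilon/4)W$ chunks in it.*

**Proof:** The window is regular by Lemma IV.9. Cut it into *segments* of length $\ell$. Assign a good batch to a segment if $[\tau_b-1,\tau_b]$ lies in that segment. We show that most segments have each of five properties.

*(i) At least $(1-\sqrt\alpha)\ell/\Delta$ good batches are assigned to the segment.* By Lemma IV.7, at most one good batch is lost at each segment boundary. For large $\ell$, the number per segment is at most $(1+3\alpha)\ell/\Delta$, and it is at least $(1-7\alpha)\ell/\Delta$ on average. So (i) fails for at most a fraction $10\sqrt\alpha$ of the segments.

*(ii) Peer $v$ downloads at most $\sqrt\alpha\,\ell$ chunks of these batches before their landing times.* At any time, a peer holding a chunk of a batch that has not landed is a holder for the oldest such batch. There are fewer than $\delta n$ of these peers. So $v$ downloads such chunks at rate at most $\delta+U/n\le\alpha/2$, and w.h.p. at most $\alpha W$ times in the window. Thus (ii) fails for at most a fraction $\sqrt\alpha$.

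*(iii) Peer $v$ downloads at most $(1+\alpha)\ell$ chunks in the segment.* Its download rate is at most $1+\alpha/4$ while $n\ge n_0$. For large $\ell$, (1) bounds by $\alpha$ the conditional probability that $n\ge n_0$ throughout a segment and (iii) fails. By Lemma IV.1, w.h.p. it fails for at most a fraction $3\alpha$.

*(iv) The variation of $\log n$ on the segment is at most $\alpha$.* By Lemma IV.2, this fails for at most a fraction $\alpha$ when $c$ is small.

*(v) Let $J$ be the union of the $R$ preceding segments, and $n_*$ the population at its start. Any $\ell$ chunks visible in $J$ are missed entirely by fewer than $\alpha n_*$ of the peers present throughout $J$.* Choose $\ell\ge4/(\alpha w)$. By Lemma IV.8, the conditional probability of failure is at most $2^{2R\ell/w}e^{-n_*}$. We choose $n_1\ge n_0$ so that this is at most $\alpha$ when $n_*\ge n_1$. By Lemma IV.1, w.h.p. (v) fails with $n_*\ge n_1$ for at most a fraction $3\alpha$.

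Consequently, all but a fraction $20(R+1)\sqrt\alpha$ of the segments $K$ satisfy (v) and, together with their $R$ predecessors in the window, satisfy (i)–(iv). Fix such a $K$.

The chunks of the batches assigned to the segments of $J$ are visible in $J$. Any of them that $v$ holds at the start of $J$ was downloaded before its landing time. So the number of them that $v$ still lacks at the end of $K$ is at least
$$\big[R(1-\sqrt\alpha)(1-\alpha)U-R\sqrt\alpha-(1+\alpha)(R+1)\big]\ell\ge\ell.$$
By (v), all but $\alpha n_*$ of the peers present throughout $J$ hold one of these chunks.

By (iv), $n_*/2\le n\le2n_*$ on $J\cup K$, and at most $2(R+1)\alpha n_*$ peers arrive during that time. Hence, throughout $K$, a contact made by $v$ is useless with probability at most $6(R+1)\alpha$.

The compensator of $v$'s downloads over the window is thus at least $(1-26(R+1)\sqrt\alpha)W$. The lemma follows from (1) and the choice of $\alpha$. ∎

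Small swarms need a different argument.

**Lemma IV.11.** *W.h.p., if a window contains no arrival or departure and $1\le n<n_1$, each present peer downloads at least $(1-\epsilon/4)W$ chunks in it.*

**Proof:** Consider a closed system of $n$ initially empty peers that never leave. Let $\Gamma(t)$ be the number of chunks that peer $v$ holds at time $t$. We claim that $\liminf_{t\to\infty}\mathbb E\Gamma(t)/t>1$.

Because the newest chunk has priority, the chunks numbered $j$ or more evolve regardless of the older ones. Let $A_j$ be the set of peers that ever obtain chunk $j$. It is a fixed function of the clocks and choices from the $j$-th server ring on. So the sequence $(A_j)$ is stationary and ergodic, and its law is invariant under permutations of the peers.

Suppose that $A_1$ is almost surely the whole population. Then each chunk reaches $v$ after a finite delay whose law does not depend on $j$, and $\mathbb E\Gamma(t)/t\to U>1$.

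Otherwise, since $A_1$ is nonempty, symmetry gives $\Pr[u\in A_1,\ v\notin A_1]>0$ for each $u\ne v$. By ergodicity, each such $u$ eventually holds a chunk that $v$ never obtains. From then on, every contact of $v$ with $u$ is useful. So $\Gamma(t)/t\to(n-1+U)/n>1$ almost surely, and Fatou's lemma proves the claim.

Choose $\ell'$ with $\mathbb E\Gamma(\ell')\ge\ell'$ for all $1\le n<n_1$. Run the closed system on the peers present at the start of the window, with the same clocks and choices as the swarm. The two systems agree on newly released chunks until an arrival or departure occurs.

Cut the window into intervals of length $\ell'$. In each, count the chunks that are both released and obtained by $v$ in that interval, in the closed system. These counts are independent copies of the nonnegative variable $\Gamma(\ell')$. The Chernoff bound for their lower tail completes the proof. ∎

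### F. End of the proof

Suppose that the conclusions of Lemmas IV.2, IV.10 and IV.11 hold, and that some peer is still present at time $(1+\epsilon)k$ after its arrival. This period contains at least $(1+\epsilon)k/W-2$ whole windows.

A window covered by neither Lemma IV.10 nor Lemma IV.11 contains a move of $n$ from or to a value below $n_1$. The period is covered by at most $9(1+U)$ intervals of length $T_0$, and each move belongs to at most two windows. By Lemma IV.2, there are at most $36(1+U)n_1$ such windows. For small $\gamma$, the peer has therefore downloaded at least
$$\Big(1-\frac\epsilon4\Big)\Big[(1+\epsilon)k-\big(36(1+U)n_1+2\big)\gamma k\Big]\ge\Big(1-\frac\epsilon4\Big)\Big(1+\frac\epsilon2\Big)k>k$$
chunks. This is a contradiction.

The total failure probability is at most $(kN)^\nu e^{-\kappa k}$, which is below $e^{-ck}$ for small $c$ and large $k$. This proves Theorem III.1. ∎

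## V. Practical Considerations

### A. Sharpness

Simple arguments show that the three parameters of the theorem leave little room for improvement.

**Proposition V.1.** *In the model of Section III, with any rule for selecting chunks, the following hold for fixed $\epsilon\in(0,1)$ as $k\to\infty$.*

1. *If $N\ge k^2$ peers arrive together, the expected fraction that leave within $(1-\epsilon)k$ tends to 0.*
2. *The first peer stays at least $(1-o(1))k/U$ with probability tending to 1. So Theorem III.1 is false for $U<1$.*
3. *If $N\ge e^{3Uk}$ peers arrive at intervals of $2k$, the probability that all leave within $(1+\epsilon)k$ tends to 0.*

**Proof:** For item 1, the server reaches at most $Uk$ peers in expectation within time $k$. Every other peer needs $k$ rings of its own clock. For item 2, nobody leaves before the server has released $k$ chunks. For item 3, success requires the server's clock to ring within $2k$ of each arrival, which has probability $(1-e^{-2Uk})^N$. ∎

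### B. Dimensioning

One time unit corresponds to the transfer of one chunk at a peer's bandwidth, so $k$ time units correspond to the transfer of the whole file. Theorem III.1 says that $k\ge\max(k_0,c^{-1}\log N)$ chunks suffice to serve $N$ peers within a factor $1+\epsilon$ of that time. The publisher needs only an upper bound on the audience. It does not have to estimate the arrival rate, identify newcomers, or change $k$ during the distribution.

The theorem also applies to random arrivals.

**Corollary V.2.** *Let $U$, $\epsilon$, $c$ and $k$ be as in Theorem III.1. Suppose that peers arrive into an empty system as an independent Poisson process of rate $\lambda$, and that $\lambda(T+2k)\le e^{ck/2}$. With probability at least $1-2e^{-ck/2}$, every peer arriving by time $T$ leaves within $(1+\epsilon)k$.*

**Proof:** Arrivals after time $T+2k$ do not affect the event. By Markov's inequality, there are more than $e^{ck}$ earlier arrivals with probability at most $e^{-ck/2}$. Condition on their times and apply Theorem III.1. ∎

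The arrival rate and the horizon may thus both be exponential in $k$.

### C. Scope

The theorem starts from an empty system, and does not assert recovery from a large one-club. It does not cover arrivals that react to the state of the swarm. It also leaves open the boundary case $U=1$, which is the normalization used in [1]. Finally, the constant $c$ given by the proof is very small, so the result is a scaling law and does not provide numerical design values.

## VI. Conclusion

We have shown that a fountain code, a server faster than one peer, and newest-first selection let greedy peers download a file of many chunks at nearly full speed. With high probability this holds for every peer in an exponentially large audience, under any arrival schedule fixed in advance. The main step is that departures depend so little on the identities of rare chunks that they cannot noticeably favor one over another.

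It remains to find the best exponent $c$, to decide whether random chunk selection has the same guarantee, and to treat peers with unequal bandwidths.
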